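# Equivalent Distributed Optimization Algorithms on Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distributed optimization algorithms with the same transfer function produce the same iterates on every fixed graph. When the graph switches, one may converge while the other fails. We ask for the best worst-case rate under switching among all implementations of a given transfer function. For balanced directed graphs and sector-bounded gradients, the answer is the fixed-graph rate: a suitable implementation loses arbitrarily little to switching. For undirected graphs, some loss can be unavoidable, and we compute it exactly for quadratics of known curvature. As a consequence, we find the optimal rate on balanced switching graphs among all linear time-invariant algorithms that use one gradient and one communication round per iteration. An explicit algorithm with four states attains it.

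## 1 Introduction

A network of $n$ agents seeks the minimizer $x^\star$ of $\frac1n\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is known only to agent $i$. Sundararajan, Van Scoy, and Lessard [1] classified algorithms for this problem by their transfer functions. They showed that the convergent two-state algorithms, including DIGing [3], EXTRA [4], and NIDS [5], are equivalent to the canonical form
$$
\begin{aligned}
y^k&=x^k-\zeta_3Lx^k,\qquad u_i^k=\nabla f_i(y_i^k),\\
x^{k+1}&=x^k+\zeta_0w^k-\alpha u^k-\zeta_1Lx^k+\zeta_2Lw^k,\\
w^{k+1}&=w^k-Lx^k,
\end{aligned}\tag{1}
$$
where $L$ is the graph Laplacian. They also remarked that one transfer function can have several essentially different realizations.

The choice of realization matters once $L$ changes with $k$. For example, DIGing with a small stepsize converges on switching graphs [3], but its canonical form, $(\zeta_0,\dots,\zeta_3)=(0,2,1,0)$, does not. Convergence of (1) would force $w^{k+1}-w^k\to0$ and $L^kw^k\to\alpha u^\star$, where $u_i^\star=\nabla f_i(x^\star)$. This is impossible if $u^\star\ne0$ and $L^k$ alternates between two different positive multiples of one Laplacian. We therefore ask:

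*How well can the best algorithm in an equivalence class tolerate switching, and can this be read from the transfer function?*

The closest earlier work is [2]. It bounds the switching rate of a given realization by a semidefinite program, designs the SVL algorithm, and gives a lower bound that does not match in general. For strongly convex functions, the optimal communication complexity is known up to constant factors [8]. Transfer functions have been factored to expose structure [6] and to remove initialization requirements [7], and Nevanlinna–Pick interpolation has been used for design on fixed graphs [9]. In control theory, systems with the same frozen behavior are known to differ under parameter variation [11], and Hespanha and Morse [10] chose realizations to obtain stability under switching. Their realizations may depend arbitrarily on the mode, whereas one communication round permits only affine dependence on $L^k$.

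**Algorithm properties.** We use the class of [1] without its limit on memory.

- **P1.** Each agent stores a finite number of vectors in $\mathbb R^d$, all initially zero.
- **P2.** The iteration has constant real coefficients, acts identically on the $d$ coordinates, and has the form
$$
\begin{bmatrix}\xi_i^{k+1}\\ y_i^k\end{bmatrix}
=\begin{bmatrix}A_0&B_0\\ C_0&0\end{bmatrix}\begin{bmatrix}\xi_i^k\\ u_i^k\end{bmatrix}
+\begin{bmatrix}A_1&B_1\\ C_1&0\end{bmatrix}\sum_jL^k_{ij}\begin{bmatrix}\xi_j^k\\ u_j^k\end{bmatrix},
\qquad u_i^k=\nabla f_i(y_i^k).
$$
- **P3.** Either $B_1=0$ or $C_1=0$, so one communication round suffices.

We call such an algorithm an *implementation* of
$$G(z,\lambda)=(C_0+\lambda C_1)(zI-A_0-\lambda A_1)^{-1}(B_0+\lambda B_1).$$
On a fixed graph, all implementations of $G$ generate the same sequence $y^k$.

### 1.1 Worst-case rates

Fix $0<\sigma<1$ and $0<m\le M$, and set
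$$
\chi=\frac{1+\sigma}{1-\sigma},\quad \kappa=\frac Mm,\quad h=\frac{M+m}2,\quad \rho_0=\frac{\kappa-1}{\kappa+1},\quad \Pi=\frac1n\mathbf 1\mathbf 1^{\mathsf T}.
$$
Our assumptions are those of [2].

**Assumption 1.** Each gossip matrix $W^k=I-L^k$ satisfies $W^k\mathbf 1=(W^k)^{\mathsf T}\mathbf 1=\mathbf 1$ and $\|W^k-\Pi\|\le\sigma$.

**Assumption 2.** Each $f_i$ is continuously differentiable, $\sum_i\nabla f_i(x^\star)=0$, and
$$\|\nabla f_i(y)-\nabla f_i(x^\star)-h(y-x^\star)\|\le h\rho_0\|y-x^\star\|\quad\text{for all }y.$$

Assumption 2 holds for $m$-strongly convex functions with $M$-Lipschitz gradients, but does not require convexity. Define the gradient step $g^k=y^k-u^k/h$, and put $y^\star=\mathbf 1\otimes x^\star$ and $g^\star=y^\star-u^\star/h$. Then
$$\|g^k-g^\star\|\le\rho_0\|y^k-y^\star\|,\qquad \Pi g^\star=y^\star.\tag{2}$$

**Definition 1.** The *switching rate* of an algorithm is the infimum of the $\rho\in(0,1)$ for which there is a constant $c$ such that
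$$\|y^k-y^\star\|\le c\rho^k\|g^\star\|\tag{3}$$
for all $n,d,k$ and all graphs and functions satisfying Assumptions 1 and 2. It is $1$ if no such $\rho$ exists. The *fixed-graph rate* restricts to constant $W^k$. The *undirected* rates restrict to symmetric $W^k$.

It is convenient to use the transfer function from $g$ to $y$, in new variables:
$$F(p,q)=\frac{-hG}{1-hG},\qquad \mu=1-\lambda,\quad p=\frac1z,\quad q=\frac\mu z .$$
The functions $F$ and $G$ determine each other. By P3, substituting $u=h(y-g)$ in P2 gives another system satisfying P1–P3. Hence $F$ is rational and analytic at the origin, with $F(0,0)=0$. We write $F_\mu(p)=F(p,\mu p)$.

**Technical conditions.** For $m<M$ and $\rho\in(0,1)$, consider the following.

- **T1.** $F_1$ is analytic and bounded by $1/\rho_0$ on $|p|<1/\rho$, and $F_1(1)=1$.
- **T2.** For every complex $\mu$ with $|\mu|\le\sigma$, $F_\mu$ is analytic and bounded by $1/\rho_0$ on $|p|<1/\rho$, and $F_\mu(1)=0$.

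Let $\rho(G)$ be the infimum of the $\rho$ satisfying both conditions, or $1$ if there is none.

### 1.2 Main results

Our first result says that, on balanced graphs, any loss caused by switching is due to the implementation. We prove it in Appendix 5.1.

**Theorem 1 (Balanced graphs).** *Let $m<M$. The fixed-graph rate of every implementation of $G$ is $\rho(G)$. The infimum of the switching rates of the implementations of $G$ is also $\rho(G)$.*

For the undirected graphs of [1], the answer is different. Let $\operatorname{rad}(\mu)$ be the largest modulus of a pole of $z\mapsto F_\mu(1/z)$, or zero if there is none. We prove the next result in Appendix 5.2.

**Theorem 2 (Undirected graphs).** *Let $m=M$, and suppose $G$ has undirected fixed-graph rate less than $1$. The infimum of the undirected switching rates of its implementations is $\min\{1,\rho_{\rm u}(G)\}$, where*
$$\rho_{\rm u}(G)=\max\left\{\operatorname{rad}(1),\ \sup_{\mu\in\mathbb C}\frac{2\sigma\operatorname{rad}(\mu)}{|\mu-\sigma|+|\mu+\sigma|}\right\}.$$

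Thus the answer involves all complex $\mu$, although every graph has a real spectrum. Section 3.1 gives a member of the family (1) for which the best switching rate is exactly twice the fixed-graph rate.

Theorem 1 reduces the design of algorithms for switching graphs to an extremal problem for one scalar function. We solve that problem in Appendix 5.3.

**Theorem 3 (Optimal rate).** *Let $m<M$, and let $\hat\rho$ be the unique root in $(0,1)$ of*
$$8\rho^2=(\chi^2-1)(1-\rho)^2\bigl(\kappa-1+(\kappa+1)\rho\bigr).\tag{4}$$
*The smallest switching rate of any algorithm satisfying P1–P3 is $\rho_\star=\max\{\rho_0,\hat\rho\}$, and Algorithm 1 attains it. In particular, the rate $\rho_0$ of centralized gradient descent is attainable if and only if $\kappa\ge\chi^2$.*

**Algorithm 1.** Set $\rho=\rho_\star$, $\nu=(\rho^2-\rho_0)/(1-\rho_0)$, and $\theta=-\nu/\rho_0$. Starting from $y^0=w^0=s^0=r^0=0$, iterate
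$$
\begin{aligned}
v_i^k&=y_i^k-\nabla f_i(y_i^k)/h-w_i^k,\\
w^{k+1}&=w^k+(1-\rho^2)v^k,\\
s^{k+1}&=W^k\bigl(s^k+(1-\rho^2)v^k\bigr),\\
r^{k+1}&=W^k\bigl(\nu r^k+(1-\nu)(v^k+s^k)\bigr),\\
y^{k+1}&=W^k\bigl((1-\theta)r^k+\theta(v^k+s^k)\bigr).
\end{aligned}
$$
If $\kappa\ge\chi^2$, then $\theta=1$ and the state $r$ can be dropped.

Theorem 3 closes the gap between the lower bound $\max\{\rho_0,\sigma\}$ and the SVL upper bound in [2], and it improves both. To compare with SVL, put $\rho=\rho_0$ in [2, Eq. (12)]. This gives $\sigma^2=x(\rho_0^2-x)/(\rho_0^2-x^2)$ for some $x\in(0,\rho_0^2)$, and that quantity is less than $1/2$. The SVL guarantee therefore reaches $\rho_0$ only when $\sigma<1/\sqrt2$. Algorithm 1 reaches it for every $\sigma<1$ once $\kappa\ge\chi^2$, although it transmits two or three vectors per round where SVL transmits one.

Equation (4) also gives $1/(1-\rho_\star)\le1+\frac12\max\{\kappa,\chi\sqrt\kappa\}$. For $\kappa\le\chi^2$, this is the order $\chi\sqrt\kappa$ of [8], obtained here without convexity.

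## 2 Operator interpretation

On a switching graph, the variables $p$ and $q$ become operators on sequences:
$$(\mathbf pv)^{k+1}=v^k,\qquad(\mathbf qv)^{k+1}=W^kv^k,\qquad(\mathbf pv)^0=(\mathbf qv)^0=0.$$
The first stores a vector and the second gossips it. They commute on a fixed graph, but not in general. The transfer function does not record their order, and this is the freedom we exploit.

Consider a finite block diagram from $g$ to $y$ made of $\mathbf p$, $\mathbf q$, sums, and real gains. Suppose every loop and every path from $g$ to $y$ contains a $\mathbf p$ or a $\mathbf q$. Taking the outputs of these blocks as states and substituting $g=y-u/h$ gives an algorithm satisfying P1–P3, with $C_1=0$. Its function $F$ is obtained by replacing $\mathbf p,\mathbf q$ with $p,q$.

We use the norm $\|v\|_\tau^2=\sum_k\tau^{-2k}\|v^k\|^2$. Each sequence splits orthogonally into a *consensus* part $\Pi v$ and a *disagreement* part $(I-\Pi)v$, and both operators respect this splitting. On consensus sequences, $\mathbf q=\mathbf p$. On disagreement sequences,
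$$\|\mathbf p\|_\tau\le1/\tau,\qquad\|\mathbf q\|_\tau\le\sigma/\tau.\tag{5}$$

The following lemmas connect rates with transfer functions. Their proofs are in Appendix 5.4.

**Lemma 1.** *Let $0<\tau<1$, and suppose an algorithm satisfies $y=\mathbf H\,b(\mathbf p)g$, with $\mathbf H$ a causal linear operator built from $\mathbf p,\mathbf q$. Assume that:*

1. *$b$ and $F_1$ are analytic on $|p|\le1/\tau$, with $b(1)=0$ and $F_1(1)=1$;*
2. *$\|\mathbf H\|_\tau\le\gamma$ on disagreement sequences, for all graph sequences under consideration;*
3. *$\rho_0\gamma|b(p)|<1$ and $\rho_0|F_1(p)|<1$ for $|p|\le1/\tau$.*

*Then (3) holds with $\rho=\tau$ for those graph sequences.*

**Lemma 2.** *Let $m<M$. If (3) holds on fixed graphs, then T1 and T2 hold with the same $\rho$.*

For $-1<a<1$, write $\beta_a(x)=(x-a)/(1-ax)$.

**Lemma 3.** *If T2 holds, then $F=\beta_\rho(\rho p)\,H(p,q)$, where $H$ is rational with real coefficients and $H(0,0)=0$. On the bidisk*
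$$\Omega=\{|p|<1/\rho,\ |q|<\sigma/\rho\},$$
*the reduced denominator of $H$ has no zeros and $|H|\le1/\rho_0$.*

## 3 Implementing algorithms for switching graphs

The implementations in Theorems 1 and 2 come from the following procedure.

1. Compute $F$ and split off a factor $b(p)$ that vanishes at $p=1$. Write the remaining factor as $N/D$.
2. Multiply $N$ and $D$ by a polynomial $E$ close to $1/D$, so that the new denominator is close to $1$.
3. Distribute each monomial among the orderings of its letters. For balanced graphs, the weights come from Agler's theorem [12]. For undirected graphs, equal weights suffice.
4. Replace letters by operators, and let $b(\mathbf p)$ act first.

Step 4 is the differencing idea behind gradient tracking [3]: the constant local gradients are removed before they meet a changing graph. Extra factors like $E$ appear in determinantal representations of stable polynomials [14]. Evaluating a contractive realization at noncommuting operators is a known tool in robust control [13], and equal weighting is the polar form of a polynomial [15].

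**Remark 1.** The general procedure may use many states. We do not claim that the infima in Theorems 1 and 2 are always attained.

### 3.1 Example: an accelerated canonical form

Let $m=M$ and $\rho_c=(\sqrt\chi-1)/(\sqrt\chi+1)$, so that $(1+\rho_c^2)\sigma=2\rho_c$. In (1), take
$$\alpha=(1-\rho_c^2)/h,\qquad\zeta_0=\zeta_1=1+\rho_c^2,\qquad\zeta_2=\zeta_3=0.$$
Then
$$F_\mu(1/z)=\frac{(1-\rho_c^2)(z-1)}{z^2-(1+\rho_c^2)\mu z+\rho_c^2}.$$
Write $\mu=\sigma(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. The denominator has roots $\rho_c\omega^{\pm1}$, and $\operatorname{rad}(1)=\rho_c^2$ after cancellation. The undirected fixed-graph rate is therefore $\rho_c$. Since $|\mu-\sigma|+|\mu+\sigma|=\sigma(|\omega|+|\omega|^{-1})$,
$$\rho_{\rm u}(G)=\sup_{|\omega|\ge1}\frac{2\rho_c|\omega|}{|\omega|+|\omega|^{-1}}=2\rho_c .$$
By Theorem 2, this class contains an algorithm with undirected switching rate less than $1$ exactly when $\chi<9$.

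The canonical form itself does worse. It obeys $x^{k+1}=(1+\rho_c^2)W^kx^k-\rho_c^2x^{k-1}$. Let the disagreement eigenvalue alternate between $\pm\sigma$. The two-step matrix for $x^k/\rho_c^k$ is then an integer matrix with trace $-6$ and determinant $1$. Its eigenvalues are $-3\pm2\sqrt2$, so the initial direction $(1,0)$ is not an eigenvector, and the error scales as $\bigl((1+\sqrt2)\rho_c\bigr)^k$. Hence for $3+2\sqrt2<\chi<9$, the canonical form can diverge, while an equivalent algorithm converges under every admissible undirected switching sequence.

## 4 Conclusion

We determined the best switching rate within an equivalence class of distributed algorithms on balanced graphs, and on undirected graphs when $m=M$. The first result led to the exact optimal rate for algorithms satisfying P1–P3. For undirected graphs with $m<M$, Theorem 1 gives an upper bound and Theorem 2, applied to each curvature in $[m,M]$, gives a lower bound. We have not determined the exact value in that case.

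## 5 Appendix

### 5.1 Proof of Theorem 1

All implementations have the same fixed-graph rate. It is at least $\rho(G)$ by Lemma 2, and at most the switching rate of any one of them. It therefore suffices to assume T1 and T2, fix $\tau\in(\rho,1)$, and build an implementation with switching rate at most $\tau$.

Take $b(p)=\beta_\rho(\rho p)$ and $H=N/D$ from Lemma 3, with $D(0,0)=1$. Operator norms below are taken on complexified disagreement sequences.

**Ordering the leading terms.** Agler's theorem [12] states the following. If $\Psi$ is analytic and bounded by $1$ on the unit bidisk, there are a Hilbert space $\mathcal H$, complementary orthogonal projections $P_1,P_2$ on $\mathcal H$, and a unitary $U=(U_{ij})$ on $\mathbb C\oplus\mathcal H$ such that
$$\Psi(x_1,x_2)=U_{11}+U_{12}Z(I-U_{22}Z)^{-1}U_{21},\qquad Z=x_1P_1+x_2P_2 .$$
Apply this to $\Psi=\rho_0H(x_1/\rho,\sigma x_2/\rho)$, for which $U_{11}=0$. Replace $U$ by $U\otimes I$ and $Z$ by
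$$\mathbf Z=P_1\otimes\rho\,\mathbf p+P_2\otimes(\rho/\sigma)\,\mathbf q .$$
By (5), $\|\mathbf Z\|\le\rho/\tau<1$. The resulting operator is
$$\boldsymbol\Psi=\sum_{j\ge1}U_{12}\mathbf Z(U_{22}\mathbf Z)^{j-1}U_{21}.$$
It is a contraction. Indeed, for $\eta=(I-U_{22}\mathbf Z)^{-1}U_{21}v$, the unitary maps $(v,\mathbf Z\eta)$ to $(\boldsymbol\Psi v,\eta)$, and $\|\mathbf Z\eta\|\le\|\eta\|$.

The $j$th term has norm at most $(\rho/\tau)^j$. It is a linear combination of words of length $j$ in $\mathbf p,\mathbf q$, with scalar coefficients that do not depend on the graphs. Keep the first $K$ terms, take the real parts of their coefficients, and divide by $\rho_0$. Call the result $\mathbf H_K$. Since $\mathbf p,\mathbf q$ are real operators, conjugating the coefficients preserves the norm. Hence
$$\rho_0\|\mathbf H_K\|_\tau\le1+\sum_{j>K}(\rho/\tau)^j.\tag{6}$$
With commuting letters, $\mathbf H_K$ becomes the Taylor polynomial $H_K$ of $H$ of degree $K$.

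**Restoring the exact transfer function.** For $Q=\sum Q_{ij}p^iq^j$, set $|Q|_\tau=\sum|Q_{ij}|\tau^{-i}(\sigma/\tau)^j$. This norm is submultiplicative, and the Taylor series of every function analytic on $\Omega$ converges in it. By (5), the operator $\mathbf Q=\sum Q_{ij}\mathbf p^i\mathbf q^j$ has norm at most $|Q|_\tau$.

Choose a Taylor polynomial $E$ of $1/D$ such that $R=1-DE$ satisfies $|R|_\tau\le1/2$. The polynomials $Q_K=ED(H-H_K)$ satisfy $|Q_K|_\tau\to0$. Define
$$\mathbf H=\mathbf H_K+(I-\mathbf R)^{-1}\mathbf Q_K .$$
None of $\mathbf H_K,\mathbf R,\mathbf Q_K$ has a constant term. Thus $y=\mathbf H\,b(\mathbf p)g$ is a finite diagram of the kind described in Section 2. With commuting letters, $\mathbf H$ becomes $H_K+(H-H_K)=H$, so the diagram implements $G$ exactly.

**The rate.** By (6), $\rho_0\|\mathbf H\|_\tau\le1+o(1)$ as $K\to\infty$, uniformly over graph sequences. On $|p|\le1/\tau$ we have $\max|b|<1$, and T1 with the Schwarz lemma gives $\rho_0|F_1|\le\rho/\tau$. Lemma 1 therefore applies for large $K$. ∎

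### 5.2 Proof of Theorem 2

Here $\rho_0=0$, so $g^k=g^\star$ for all $k$. Put $\ell(\mu)=(|\mu-\sigma|+|\mu+\sigma|)/(2\sigma)$.

On a fixed graph, the error has generating function $(F_1(p)-1)/(1-p)$ in the consensus direction. In a disagreement direction with eigenvalue $\mu$, it has generating function $F_\mu(p)/(1-p)$. The hypothesis therefore gives $F_1(1)=1$ and $F_\mu(1)=0$ for $\mu\in[-\sigma,\sigma]$. Write $F=N/D$ in lowest terms with $D(0,0)=1$. It follows that $1-p$ divides $N$.

**Lower bound.** Suppose an implementation satisfies (3) under undirected switching. The consensus direction gives $\rho\ge\operatorname{rad}(1)$.

Now take $n=2$, $d=1$, $g^\star=(1,-1)$, and $W^k=\Pi+\mu_k(I-\Pi)$. Then $y^k=e_kg^\star$, where $e_k$ is a polynomial that is affine in each of $k$ variables. These variables are $\mu_0,\dots,\mu_{k-1}$ if $C_1=0$. They are $\mu_1,\dots,\mu_k$ if $B_1=0$, because $\xi^0=0$.

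We have $|e_k|\le c\rho^k$ on $\{-\sigma,\sigma\}^k$. Interpolating in each variable with weights $(\sigma\pm\mu)/(2\sigma)$ gives
$$|e_k(\mu,\dots,\mu)|\le c\,\bigl(\rho\,\ell(\mu)\bigr)^k\qquad\text{for all }\mu\in\mathbb C .$$
The numbers $e_k(\mu,\dots,\mu)$ are the Taylor coefficients of $F_\mu(p)/(1-p)$. Hence $\operatorname{rad}(\mu)\le\rho\,\ell(\mu)$, and $\rho\ge\rho_{\rm u}(G)$.

**Upper bound.** Let $\rho_{\rm u}(G)<\rho<\rho'<\tau<1$. Use the coordinates $a_\pm=(p\pm q/\sigma)/2$, for which $|a_+|+|a_-|=|p|\,\ell(q/p)$.

The polynomial $D$ has no zero in the open set $\Lambda=\{|a_+|+|a_-|<1/\rho\}$. Indeed, its zeros are not isolated, and only finitely many of them satisfy $p=0$ or $N=0$. Any other zero $(p,\mu p)$ gives a pole of $F_\mu$, and so lies outside $\Lambda$.

The Taylor series of $1/D$ converges uniformly on compact subsets of $\Lambda$. For every $\varepsilon>0$, there is thus a Taylor polynomial $E$ such that
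$$R=1-DE=\sum_{i+j\ge1}R_{ij}a_+^ia_-^j$$
is bounded by $\varepsilon$ on $|a_+|+|a_-|\le1/\rho'$. With $k=i+j$, Cauchy's estimate gives $|R_{ij}|(i/k)^i(j/k)^j\le\varepsilon\rho'^k$. Also $\binom kj(i/k)^i(j/k)^j\ge1/(k+1)$, since this is the largest of $k+1$ binomial probabilities. Therefore
$$|R_{ij}|\le\varepsilon(k+1)\tbinom kj\rho'^k.\tag{7}$$

Set $\mathbf a_\pm=(\mathbf p\pm\mathbf q/\sigma)/2$. For $|\omega|=1$, the matrix $\frac12(I+W^k/\sigma)+\frac\omega2(I-W^k/\sigma)$ is normal because $W^k$ is symmetric. Its eigenvalues on $\mathbf 1^\perp$ are convex combinations of $1$ and $\omega$. Hence $\|\mathbf a_++\omega\mathbf a_-\|_\tau\le1/\tau$ on disagreement sequences.

Let $\mathbf S_{ij}$ be the sum of all words with $i$ letters $\mathbf a_+$ and $j$ letters $\mathbf a_-$. It is the coefficient of $\omega^j$ in $(\mathbf a_++\omega\mathbf a_-)^k$, so $\|\mathbf S_{ij}\|_\tau\le\tau^{-k}$. By (7),
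$$\mathbf R:=\sum_{i,j}R_{ij}\tbinom{i+j}j^{-1}\mathbf S_{ij}\quad\text{satisfies}\quad\|\mathbf R\|_\tau\le\varepsilon\sum_{k\ge1}(k+1)^2(\rho'/\tau)^k .$$
Choose $\varepsilon$ so that this is at most $1/2$. Let $\mathbf Q$ be any ordering of the polynomial $EN/(1-p)$. Then
$$y=(I-\mathbf R)^{-1}\mathbf Q\,(I-\mathbf p)\,g$$
implements $G$. Lemma 1 applies with $b=1-p$, since $\tau>\operatorname{rad}(1)$ and $\rho_0=0$. ∎

### 5.3 Proof of Theorem 3

Equation (4) says that $J(\rho)=\chi^2-1$, where
$$J(\rho)=\frac{8\rho^2}{(1-\rho)^2(\kappa-1+(\kappa+1)\rho)}.$$
This function increases from $0$ to $\infty$ on $(0,1)$ and is strictly decreasing in $\kappa$. Since $J(\rho_0)=\kappa-1$, we have $\rho_\star=\rho_0$ exactly when $\kappa\ge\chi^2$.

Put $\rho_1=2\sigma/(1+\sigma^2)=(\chi^2-1)/(\chi^2+1)$. The root of (4) is $\sigma$ when $\kappa=1$ and is $\rho_1$ when $\kappa=\chi^2$. So $\sigma<\hat\rho<\rho_1$ for $1<\kappa<\chi^2$.

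For $\sigma<\rho<1$, define
$$t=\frac{\rho-\sigma}{1-\rho\sigma},\qquad\Theta=\rho\,\frac{t/\sigma+t}{1+t^2/\sigma}.$$
Then $t<\sigma$ exactly when $\rho<\rho_1$. Expanding gives $0<\Theta<1$ and
$$\frac{1+\Theta}{1-\Theta}=\frac{\sigma(1-\rho)^3+2\rho^2(1-\sigma)^2}{\sigma(1-\rho)^2(1+\rho)}.$$
Using $\chi^2-1=4\sigma/(1-\sigma)^2$, we obtain
$$\rho_0\le\Theta\iff J(\rho)\ge\chi^2-1,\tag{8}$$
and equality on one side is equivalent to equality on the other.

**No algorithm is faster.** Suppose (3) holds. By Lemma 2, $\psi(x)=\rho_0F_1(x/\rho)$ is analytic and bounded by $1$ on the unit disk, with $\psi(0)=0$ and $\psi(\rho)=\rho_0$. The Schwarz lemma gives $\rho\ge\rho_0$, which settles the case $\kappa\ge\chi^2$.

Let $\kappa<\chi^2$. For $|x|<\sigma$, the point $(x/\rho,x/\rho)$ lies in $\Omega$. Lemma 3 and continuity give
$$|\psi(x)|\le|\beta_\rho(x)|\qquad\text{for }|x|\le\sigma.\tag{9}$$
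Since $\psi(\rho)\ne0$, this forces $\rho>\sigma$. If $\rho\ge\rho_1$, we are done. Otherwise, apply the Schwarz–Pick lemma to $\psi(x)/x$ at $\sigma$ and $\rho$. These points are at pseudohyperbolic distance $t$, and $|\psi(\sigma)/\sigma|\le t/\sigma<1$ by (9). Hence $\rho_0/\rho\le(t/\sigma+t)/(1+t^2/\sigma)$, and (8) gives $\rho\ge\hat\rho$.

**Algorithm 1 attains the bound.** Let $\rho=\rho_\star$, which exceeds $\sigma$. Eliminating the states gives
$$v=\frac{1-\mathbf p}{1-\rho^2\mathbf p}\,g,\qquad v+s=\frac{1-\rho^2\mathbf q}{1-\mathbf q}\,v,\qquad y=\varphi(\mathbf q)(v+s),$$
where
$$\varphi(q)=\frac{q(\rho^2q-\nu)}{\rho_0(1-\nu q)},\qquad\varphi(1)=1.$$
Thus $y=H(\mathbf q)\,b(\mathbf p)g$ with $b(p)=\beta_\rho(\rho p)$ and $H=\varphi/b$, and $F_1=\varphi$. We claim that $\psi(x)=\rho_0\varphi(x/\rho)$ satisfies (9). By the maximum principle, it suffices to check $|x|=\sigma$. There we use the identity
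$$\frac1{|\beta_a(x)|^2}=1+\frac{(1-a^2)(1-\sigma^2)}{|x-a|^2}.\tag{10}$$

If $\kappa\ge\chi^2$, then $\psi(x)=x$ and $\rho\ge\rho_1$. By (10), $|\beta_\rho(x)|\ge t\ge\sigma$, as required.

If $\kappa<\chi^2$, then $\psi(x)=x\beta_a(x)$ with $a=\nu/\rho$, and $|a|<1$ because $\rho_0<\rho<1$. Equality in (8) gives
$$\frac{\beta_a(\sigma)+t}{1+t\beta_a(\sigma)}=\beta_a(\rho)=\frac{\rho_0}\rho=\frac{t/\sigma+t}{1+t^2/\sigma}.$$
So $\beta_a(\sigma)=t/\sigma$. In particular $a<\sigma$, and (9) is an equality at $x=\sigma$. By (10), inequality (9) on the circle is equivalent to
$$\sigma^2(1-\rho^2)\le|x-\rho|^2+(1-a^2)\frac{|x-\rho|^2}{|x-a|^2}.\tag{11}$$
Put $\Delta=2(\sigma-\operatorname{Re}x)\ge0$. Then $|x-\rho|^2=(\rho-\sigma)^2+\rho\Delta$ and $|x-a|^2=(\sigma-a)^2+a\Delta$. The derivative of their ratio has the sign of $\rho(\sigma-a)^2-a(\rho-\sigma)^2$. This is positive because $a<\rho$ and
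$$\sigma-a=(t/\sigma)(1-a\sigma)\ge t(1-\rho\sigma)=\rho-\sigma .$$
The right side of (11) therefore increases with $\Delta$, and equality holds at $\Delta=0$. This proves the claim.

By (9), $H$ is analytic and bounded by $1/\rho_0$ on $|q|\le\sigma/\rho$. For $\tau\in(\rho,1)$, von Neumann's inequality and (5) give $\|H(\mathbf q)\|_\tau\le1/\rho_0$ on disagreement sequences. Also $|b|<1$ and $\rho_0|\varphi|\le\rho/\tau$ on $|p|\le1/\tau$. Lemma 1 applies for every such $\tau$, so the switching rate is at most $\rho_\star$. ∎

### 5.4 Proofs of the lemmas

**Proof of Lemma 1.** Let $\mathbf F=\mathbf H\,b(\mathbf p)$, and regard $g^\star,y^\star$ as constant sequences. Then
$$y-y^\star=\mathbf F(g-g^\star)+e,\qquad e=\mathbf Fg^\star-y^\star .$$
By (2), the consensus part of $e$ has generating function $\frac{F_1(p)-1}{1-p}y^\star$. Its disagreement part is $\mathbf H$ applied to the sequence with generating function $\frac{b(p)}{1-p}(g^\star-y^\star)$. Both scalar factors are analytic on $|p|\le1/\tau$, so $\|e\|_\tau\le c'\|g^\star\|$ with a uniform constant $c'$.

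The orthogonal splitting and the third hypothesis give $\rho_0\|\mathbf F\|_\tau\le\gamma'$ for a uniform $\gamma'<1$. By causality and (2), every finite truncation of $y-y^\star$ has norm at most $c'\|g^\star\|/(1-\gamma')$. This implies (3). ∎

**Proof of Lemma 2.** Take $d=2$, identify $\mathbb R^2$ with $\mathbb C$, and fix $\delta\in\mathbb C$ with $|\delta|<\rho_0$. On a fixed graph, run the algorithm with the artificial rule
$$g_i=g_i^\star+\delta(y_i-x^\star).$$
This rule need not come from a gradient. We show that every finite part of its trajectory does, using local perturbations as in [16].

For each distinct point $y_0\ne x^\star$ queried by agent $i$, put $a=\delta(y_0-x^\star)$ and define the continuously differentiable function
$$\phi_{y_0}(y)=\langle a,y-y_0\rangle\,(1-S)_+^2,\qquad S=|y-y_0|^2/\varepsilon^2 .$$
Its gradient at $y_0$ is $a$. For $S\le1$, the gradient multiplies the tangential and radial components of $a$ by $(1-S)^2$ and $(1-S)(1-5S)$. Both factors lie in $[-1,1]$, so $|\nabla\phi_{y_0}|\le|a|$. For small $\varepsilon$, the supports are disjoint and $|a|\le\rho_0|y-x^\star|$ on each of them. Hence
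$$f_i(y)=\langle u_i^\star,y\rangle+\tfrac h2|y-x^\star|^2-h\sum_{y_0}\phi_{y_0}(y)$$
satisfies Assumption 2 and reproduces the finite trajectory. The constant in (3) is uniform over functions, so the whole artificial trajectory satisfies (3). The generating function of its error is therefore analytic on $|p|<1/\rho$.

First take $x^\star=1$ and $u^\star=0$. The generating function is
$$\frac{F_1(p)-1}{(1-\delta F_1(p))(1-p)}\,\mathbf 1 .$$
Setting $\delta=0$ shows that $F_1$ is analytic and $F_1(1)=1$. If $|F_1(p_0)|>1/\rho_0$ at some point of the disk, then $\delta=1/F_1(p_0)$ would create a pole. This proves T1.

Next let $\mu=|\mu|\omega$, where $|\mu|\le\sigma$ and $\omega\ne1$ is an $n$th root of unity. Take $W=(1-|\mu|)\Pi+|\mu|P$, with $P$ the cyclic shift. It satisfies Assumption 1, and $v=(\omega^i)_i$ is a zero-sum eigenvector with eigenvalue $\mu$. For $x^\star=0$ and $g^\star=v$, the generating function is
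$$\frac{F_\mu(p)}{(1-\delta F_\mu(p))(1-p)}\,v .$$
The same argument gives T2 for this $\mu$. Such $\mu$ are dense in the disk $|\mu|\le\sigma$. The functions $F_\mu$ are uniformly bounded and have Taylor coefficients that are polynomials in $\mu$. Taking locally uniform limits gives T2 for the remaining $\mu$. ∎

**Proof of Lemma 3.** Write $F=\sum F_{ij}p^iq^j$ near the origin. The coefficient of $p^k$ in $F_\mu$ is $\sum_jF_{k-j,j}\mu^j$. Cauchy's estimates, first in $p$ and then in $\mu$, give $|F_{ij}|\le\rho^{i+j}\sigma^{-j}/\rho_0$. Hence $F$ is analytic on $\Omega$.

For $\varrho<1/\rho$, the torus $|p|=\varrho$, $|q|=\sigma\varrho$ consists of points $(p,\mu p)$ with $|\mu|=\sigma$. By T2 and the maximum principle, $|F|\le1/\rho_0$ on $\Omega$.

Condition T2 also gives $F(1,q)\equiv0$, so $H=F/\beta_\rho(\rho p)$ is analytic on $\Omega$. The Schwarz–Pick lemma in the variable $p$ gives $|H|\le1/\rho_0$, and $H(0,0)=0$ because $F(0,0)=0$.

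Finally, suppose the reduced denominator of $H$ had a zero in $\Omega$. It would then have infinitely many there, and the numerator would vanish at all of them. This is impossible for coprime polynomials in two variables. ∎
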